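# HOW DIFFICULT CAN NON-ORTHOGONAL JOINT DIAGONALIZATION BE IN THE SPECTRAL NORM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study non-orthogonal joint diagonalization of $N$ symmetric $n\times n$ matrices, measuring noise in the spectral norm and in the coordinates of the normalized mixing matrix. Let $|\rho|<1$ be the modulus of uniqueness, $\omega=\sqrt{1-\rho^2}$ and $K=\min\{N,\log_2 n\}$. We prove that the first-order sensitivity is $O(K/\omega)$, where Frobenius-norm estimates give $O(\sqrt n/\omega)$. Our main result is global. Every approximate diagonalizer whose misfit $\varepsilon$ is at most a small constant times $\omega$ has, after scaling and permutation, relative error at most $e^{O(K\varepsilon/\omega)}-1$ and relative condition number at most $e^{O(K\varepsilon/\omega)}$. For all $n,N\ge2$ and small enough $\omega$, the first-order bound and the exponent in the condition number are optimal up to absolute constants. We also give a noise radius and a remainder estimate for Afsari's first-order formula.

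***Index Terms***— Joint Diagonalization, Sensitivity Analysis, Modulus of Uniqueness, Spectral Norm, Schur Multipliers

## 1. INTRODUCTION

In blind source separation and tensor decomposition one observes real symmetric $n\times n$ matrices

$$C_i=A\Lambda_iA^T+N_i,\qquad 1\le i\le N, \tag{1}$$

where $A$ is non-singular, $\Lambda_i$ is diagonal and $N_i$ is noise. Non-Orthogonal Joint Diagonalization (NOJD) estimates $A^{-1}$, up to the order and scale of its rows, by a matrix $B$ that makes every $BC_iB^T$ nearly diagonal.

Afsari [1, Theorem 4], [2] showed that a stationary point of an NOJD flow satisfies $BA=I+\Delta$ to first order in the noise. He bounded $\|\Delta\|_F$ through the modulus of uniqueness $|\rho|$. Shi, Cai and Xu [3] then bounded the distance between approximate and exact diagonalizers of a normalized problem. Cai and Li [4] obtained a finite-noise bound that needs no cost function and also covers block diagonalization, with noise and residual measured in the Frobenius norm. Related results concern the residual of a randomized algorithm [5], joint generalized eigenvalues [6], and individual factors of nearly orthogonal tensors [7].

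The worst-case distortion of a signal by $BA$, and the conditioning of $BA$, are spectral-norm quantities. Converting a Frobenius bound to this norm costs a factor $\sqrt n$, both in the error and in the admissible noise. We show that the correct factor is

$$K=\min\{N,\log_2 n\}.$$

Put $\omega=\sqrt{1-\rho^2}>0$. With the normalization and norms of Section 2, we prove the following.

* The first-order sensitivity is $O(K/\omega)$. Afsari's formula holds, with an explicit remainder, for noise up to a small constant times $\omega/(K^{3/2}\ln^2(4K/\omega))$ (Theorem 1).
* If any $B$ fits the model with misfit $\varepsilon\le c_0\omega$, then after scaling and permutation $BA$ has condition number at most $e^{O(K\varepsilon/\omega)}$, with a corresponding error bound (Theorem 2). We assume neither that $B$ is near $A^{-1}$ nor that it is well conditioned.
* The sensitivity bound and this exponent are attained, up to absolute constants, for all $n,N\ge2$ and small enough $\omega$ (Theorem 3).

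The first-order bounds, and the error bound for small misfit, extend to all Schatten norms with $p\ge2$.

Section 2 fixes the setting and Section 3 treats the linearized problem. Section 4 contains the sensitivity results, and Section 5 constructs the extremal examples.

## 2. NON-ORTHOGONAL JD AND THE SIZE OF THE NOISE

Let $n,N\ge2$, and let $\lambda_k\in\mathbb R^N$ list the $k$th diagonal entries of the $\Lambda_i$. We assume $\lambda_k\neq0$ and scale the columns of $A$ so that the Euclidean length $|\lambda_k|$ is $1$. Thus $\sum_i\Lambda_i^2=I$. Put $E_i=A^{-1}N_iA^{-T}$ and $X^\circ=X-\mathrm{diag}(X)$. The constants $c,c_0,c_1,c_2>0$, and those implied by $\lesssim$ and $O(\cdot)$, are absolute.

For $2\le p\le\infty$, $\|\cdot\|_p$ is the Schatten norm. So $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|=\|\cdot\|_\infty$ is the spectral norm. We write $\kappa(X)=\|X\|\|X^{-1}\|$. For a tuple $R=(R_1,\dots,R_N)$ define

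$$\|R\|_p=\max\{\|[R_1\cdots R_N]\|_p,\ \|[R_1^*\cdots R_N^*]\|_p\},\qquad R(u)=\sum_iu_iR_i .$$

For symmetric matrices, $\|R\|=\|\sum_iR_i^2\|^{1/2}$. Always $\|R\|\le\|R\|_2\le\sqrt n\|R\|$. Matrix operations act on tuples term by term, and

$$\begin{gathered}
\|URV\|_p\le\|U\|\|R\|_p\|V\|,\qquad \Big\|\sum_iR_iR_i'\Big\|\le\|R\|\|R'\|,\\
\|RT\|_p,\ \|TR\|_p\le\|R\|\|T\|_p,\qquad \|R^\circ\|_p\le2\|R\|_p .
\end{gathered}\tag{2}$$

The first line follows by block multiplication. The bounds on $RT$ and $TR$ are immediate for $p=2,\infty$ and follow for other $p$ by Riesz–Thorin interpolation of Schatten norms. The last bound holds because $\mathrm{diag}$ is an average of conjugations by diagonal sign matrices.

We use two notions of joint diagonalizer. The first is the stationarity equation of [1]:

$$\sum_{i=1}^N\big((BC_iB^T)^\circ BC_iB^T\big)^\circ=0. \tag{3}$$

The second does not depend on an algorithm. Given any non-singular $B$ and diagonal matrices $D_i$, their *misfit* is the tuple

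$$F_i=(BA)^{-1}D_i(BA)^{-T}-\Lambda_i=E_i+A^{-1}(B^{-1}D_iB^{-T}-C_i)A^{-T}. \tag{4}$$

If $BC_iB^T=D_i$, then $F=E$. If the fitted tuple $B^{-1}DB^{-T}$ is at least as close to the data as the noise-free tuple is, then $\|F\|\le2\|A^{-1}\|^2\|(N_i)_i\|$.

## 3. MODULUS OF UNIQUENESS AND THE LINEARIZED PROBLEM

Let $\rho_{kl}=\langle\lambda_k,\lambda_l\rangle$ and $|\rho|=\max_{k\ne l}|\rho_{kl}|$. The noise-free diagonalizer is unique up to scaling and permutation exactly when $|\rho|<1$ [1, Theorem 2], which we assume throughout. Then $\omega$ is the smallest sine of an angle between two of the lines $\mathbb R\lambda_k$. For $k\neq l$ the vectors $\xi^\pm_{kl}=\lambda_l\pm\lambda_k$ satisfy

$$\xi_{kl}^+\perp\xi_{kl}^-,\qquad|\xi^\pm_{kl}|^2=2(1\pm\rho_{kl})\ge\omega^2. \tag{5}$$

Put $K_p=\min\{p,K\}$, and let $g$ be a standard Gaussian vector in $\mathbb R^N$.

**Lemma 1** *(a) Every tuple satisfies $\mathbb E\|R(g)\|_p\lesssim\sqrt{K_p}\,\|R\|_p$.*

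*(b) If $x_0,\dots,x_{n-1}\in\mathbb R^N$ have mutual distances at least $\delta$, and $s\delta^2\ge2K$, then*

$$\sum_{l\ge1}e^{-s|x_l-x_0|^2}\le2^Ke^{-s\delta^2/2}.$$

*Proof.* (a) The non-commutative Khintchine inequality [12, §9.8] states that $\mathbb E\|R(g)\|_q\lesssim\sqrt q\,\|R\|_q$ for $2\le q<\infty$. This covers $K_p=p$. If $K_p=\log_2n$, take $q=\max\{2,\log_2n\}\le p$ and use $\|R(g)\|_p\le\|R(g)\|_q$ and $\|R\|_q\le n^{1/q}\|R\|_p\le2\|R\|_p$. If $K_p=N$, use $\|R(g)\|_p\le|g|\|R\|_p$.

(b) The $l$th term is at most $e^{-s\delta^2/2}e^{-K|x_l-x_0|^2/\delta^2}$. If $K=\log_2n$, count the terms. Suppose $K=N$. By comparing volumes, at most $(2j+3)^N$ points satisfy $j\delta\le|x_l-x_0|<(j+1)\delta$. Finally,

$$\sum_{j\ge1}(2j+3)^Ne^{-Nj^2}\le\Big(\sum_{j\ge1}(2j+3)e^{-j^2}\Big)^N<2^N.\qquad\square$$

For a matrix $T$ with zero diagonal and an arbitrary tuple $R$, define

$$(\nabla_\pm T)_i=T\Lambda_i\pm\Lambda_iT,\qquad \nabla_\pm^*R=\sum_i(R_i^\circ\Lambda_i\pm\Lambda_iR_i^\circ).$$

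Let $\mathcal G_\pm$ divide each off-diagonal entry $T_{kl}$ by $|\xi_{kl}^\pm|^2$. Put $H=\sqrt K\ln(4K/\omega)$.

**Lemma 2** *For either sign,*

$$\|\mathcal G\nabla^*R\|_p\lesssim\frac{K_p}{\omega}\|R\|_p,\qquad\|\mathcal GT\|_p\lesssim\frac{K_p}{\omega^2}\|T\|_p, \tag{6}$$

$$\|\nabla\mathcal G\nabla^*R\|\lesssim H\|R\|,\qquad\|\nabla\mathcal GT\|\lesssim\frac{\sqrt K}{\omega}\|T\|. \tag{7}$$

The proof uses the Fourier method of Bhatia, Davis and McIntosh [8], Gaussian averaging in the manner of Maurey and Pisier, and interpolation of a spectral gap (compare [13]). In the special case $R=\nabla_-T$, the first inequality with $p$ in place of $K_p$ is a non-commutative Poincaré inequality. For that inequality see Junge and Wang [9], and also [10, 11].

*Proof.* Let $\mathcal P_s$ multiply $T_{kl}$ by $e^{-s|\xi_{kl}|^2/2}$, so that $\mathcal G=\frac12\int_0^\infty\mathcal P_s\,ds$. The matrix $U=\exp(\mathrm i\sqrt s\,\Lambda(g))$ is unitary, and $T_g=U^{\pm1}TU$ has entries $T_{kl}e^{\mathrm i\sqrt s\langle g,\xi_{kl}\rangle}$. Hence

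$$\mathbb ET_g=\mathcal P_sT,\qquad \mathbb E[g_jT_g]=\mathrm i\sqrt s\,(\nabla\mathcal P_sT)_j,\qquad \mathbb E[U^{\pm1}R^\circ(g)U]=\mathrm i\sqrt s\,\mathcal P_s\nabla^*R .$$

By the first identity, $\mathcal P_s$ is a contraction in every Schatten norm. Bessel's inequality gives $\sum_j|\mathbb E[g_jT_g]v|^2\le\|T\|^2|v|^2$ for every vector $v$, and likewise for $T_g^*$. With Lemma 1(a), the other two identities therefore yield

$$\|\nabla\mathcal P_sT\|\le s^{-1/2}\|T\|,\qquad\|\mathcal P_s\nabla^*R\|_p\lesssim\sqrt{K_p/s}\,\|R\|_p. \tag{8}$$

Next we show that, with $\tau=s\omega^2$,

$$\|\mathcal P_sT\|_p\le2e^{-\tau/(8K_p)}\|T\|_p. \tag{9}$$

For $\tau\le4K_p$ contractivity suffices, so let $\tau>4K_p$. On all matrices, the map $T\mapsto\mathcal P_s(T^\circ)$ has norm at most $e^{-\tau/2}$ for $p=2$ and at most $2$ for $p=\infty$. Interpolation gives $2e^{-\tau/p}$, which settles the case $K_p=p$.

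Suppose $K_p=K$. By Schur's bound, the norm of an entrywise multiplier for $p=\infty$ is at most the largest Euclidean length of its rows. Apply Lemma 1(b) to $x_0=\mp\lambda_k$ and the points $\lambda_l$, $l\ne k$. It shows that row $k$ has length at most $2^{K/2}e^{-\tau/4}\le e^{-\tau/8}$. Interpolating with $p=2$ proves (9).

Integrating (9) gives the second bound in (6). Now write $\mathcal P_s=\mathcal P_{s/2}\mathcal P_{s/2}$, and apply (8) to one factor and (9) to the other. Since

$$\int_0^\infty s^{-1/2}e^{-s\omega^2/(16K_p)}ds\lesssim\sqrt{K_p}/\omega,$$

we obtain the first bound in (6) and the second in (7).

Finally, $\|\nabla\mathcal P_s\nabla^*R\|\lesssim\|R\|$ by (2), which we use for $s\le1$. For $s\geq1$, splitting $\mathcal P_s$ into three equal factors gives

$$\|\nabla\mathcal P_s\nabla^*R\|\lesssim\sqrt K\,s^{-1}e^{-s\omega^2/(24K)}\|R\|.$$

Integration proves the first bound in (7). $\square$

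For $Z$ with zero diagonal and a tuple $R$ of symmetric matrices, put

$$(LZ)_i=Z\Lambda_i+\Lambda_iZ^T,\qquad L'R=\sum_iR_i^\circ\Lambda_i,\qquad M=L'L.$$

Then $(MZ)_{kl}=Z_{kl}+\rho_{kl}Z_{lk}$. In our normalization, the first-order error of [1, Theorem 4] is

$$\Delta=M^{-1}\mathcal T,\qquad\mathcal T=-L'E.$$

Write $Z_\pm=(Z\pm Z^T)/2$. From (5) we obtain

$$LZ=\sum_\pm\nabla_\pm Z_\pm,\qquad(M^{-1}T)_\pm=2\mathcal G_\pm T_\pm,\qquad(M^{-1}L'R)_\pm=\mathcal G_\pm\nabla_\pm^*R. \tag{10}$$

Consequently, for symmetric $R$, the bounds (6) and (7) also hold with $L,M^{-1},L'$ in place of $\nabla,\mathcal G,\nabla^*$.

## 4. SENSITIVITY RESULTS

### 4.1. Sensitivity of the Stationary Point

The bound of [1] reads $\|\Delta\|_2\le2\|\mathcal T\|_2/\omega^2$, and the expansion there holds for unspecified small noise. We extend the bound to all $p\geq2$ and quantify the expansion.

**Theorem 1** *Let (1) hold with $|\lambda_k|=1$ and $\omega>0$.*

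*(a) For $2\le p\le\infty$,*

$$\|\Delta\|_p\lesssim K_p\min\Big\{\frac{\|E\|_p}{\omega},\frac{\|\mathcal T\|_p}{\omega^2}\Big\}.$$

*(b) Let $\varepsilon=\|E\|$ and $\theta=K^{3/2}\ln^2(4K/\omega)\,\varepsilon/\omega$. If $\theta\le c_0$, then (3) has a non-singular solution $B$ with*

$$\|BA-I-\Delta\|\lesssim\theta\,K\varepsilon/\omega .$$

*In particular, $\|BA-I\|\lesssim K\varepsilon/\omega$.*

The case $p=2$ of (a) is an elementary least-squares estimate, and we do not claim it as new.

*Proof.* Part (a) follows from (6) and (10).

For (b) assume $\varepsilon>0$. Put $z=K\varepsilon/\omega\le\theta$ and $\ell=H\varepsilon\ge\varepsilon$. On real matrices with zero diagonal use the norm

$$\|Z\|_*=\max\{\|Z\|/z,\ \|LZ\|/\ell\}.$$

For symmetric $R$, Lemma 2 and (10) give

$$\|M^{-1}L'R\|_*\lesssim\|R\|/\varepsilon,\qquad\|M^{-1}T\|_*\lesssim\|T\|/(\omega\varepsilon). \tag{11}$$

In particular $\|\Delta\|_*\lesssim1$. We work in the ball $\|Z\|_*\le\|\Delta\|_*+1$. There $\|Z\|\lesssim z$, so $\|Z\|\le1$ if $c_0$ is small.

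Set $V=(I-Z/2)^{-1}$, $X=V(I+Z/2)$ and $B=XA^{-1}$. This Cayley parametrization gives the exact identity $X\Lambda X^T=\Lambda+V(LZ)V^T$. Therefore $BC_iB^T=\Lambda_i+W_i$, where

$$W=V(LZ)V^T+XEX^T.$$

Define $Y(Z)=W-LZ-E$ and $\Gamma(Z)=\sum_i(W_i^\circ W_i)^\circ$. Equation (3) says $L'W+\Gamma(Z)=0$, or equivalently

$$Z=\Phi(Z):=\Delta-M^{-1}L'Y(Z)-M^{-1}\Gamma(Z).$$

The matrices $V$ and $X$ equal $I$ at $Z=0$ and are $O(1)$-Lipschitz in the spectral norm. For $Z,\tilde Z$ in the ball, $Y(Z)-Y(\tilde Z)$ is the sum of

$$VL(Z-\tilde Z)V^T-L(Z-\tilde Z),\qquad V(L\tilde Z)V^T-\tilde V(L\tilde Z)\tilde V^T,\qquad XEX^T-\tilde XE\tilde X^T .$$

Each term has norm $O(z\ell)\|Z-\tilde Z\|_*$. Since $Y(0)=0$, both $\|Y\|$ and the Lipschitz constant of $Y$ with respect to $\|\cdot\|_*$ are $O(z\ell)$. The same two quantities are then $O(\ell)$ for $W$, and $O(\ell^2)$ for $\Gamma$ by (2).

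By (11), both $\|\Phi(Z)-\Delta\|_*$ and the Lipschitz constant of $\Phi$ are at most a constant times

$$\frac{z\ell}{\varepsilon}+\frac{\ell^2}{\omega\varepsilon}=(KH+H^2)\frac\varepsilon\omega\le2\theta .$$

For small $c_0$, $\Phi$ is thus a contraction of the ball into itself. Its fixed point solves (3) and satisfies $\|Z-\Delta\|\lesssim\theta z$. Also $\|X-I-Z\|\lesssim z^2\le\theta z$. $\square$

### 4.2. Sensitivity of an Arbitrary Joint Diagonalizer

Our main result applies to the output of any method, and it reaches beyond the noise level at which the error stops being linear.

**Theorem 2** *Let $|\lambda_k|=1$ and $\omega>0$. Let $B$ be non-singular and $D_i$ diagonal, and suppose that their misfit (4) satisfies $\varepsilon:=\|F\|\le c_0\omega$. Then the rows of $B$ can be permuted and scaled so that $BA$ has unit diagonal and*

$$\|BA-I\|\le e^{c_1K\varepsilon/\omega}-1,\qquad\kappa(BA)\le e^{c_1K\varepsilon/\omega}. \tag{12}$$

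*If moreover $2\le p\le\infty$ and $\varepsilon\le c_0\omega/K_p$, then*

$$\|BA-I\|_p\lesssim K_p\|F\|_p/\omega. \tag{13}$$

Even for $p=2$, the hypothesis involves only the spectral norm of the misfit, with no dimensional factor. At $\varepsilon=\omega$ uniqueness itself can be lost: for a closest pair of lines, replace $\lambda_l$ by its projection onto $\mathbb R\lambda_k$.

*Proof.* Put $\nu=\varepsilon/\omega$, $G_i=\Lambda_i+F_i$, $P=(BA)^T$ and $Q=P^{-T}$. Then

$$G_iP=QD_i,\qquad P^TG_iP=D_i. \tag{14}$$

Let $\mathbf p_l,\mathbf q_l$ be the columns of $P,Q$, and let $d_l\in\mathbb R^N$ list the $l$th diagonal entries of the $D_i$. Whenever we scale or permute the rows of $B$, we change the $D_i$ accordingly, so $F$ stays fixed.

*Step 1: matching the columns.* For every $x$, the quantity $(\sum_i|G_ix|^2)^{1/2}$ lies between $(1-\varepsilon)|x|$ and $(1+\varepsilon)|x|$. Taking $x=\mathbf p_l$ shows $d_l\neq0$. Scale so that $|d_l|=1$. Then $|\mathbf q_l|=(1+O(\varepsilon))|\mathbf p_l|$.

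Entry $(k,l)$ of (14) reads

$$P_{kl}\lambda_k-Q_{kl}d_l=-\big((F_iP)_{kl}\big)_i. \tag{15}$$

Project onto $d_l^\perp$, square, and sum over $k$:

$$\sum_kP_{kl}^2\sin^2\angle(\lambda_k,d_l)\le\varepsilon^2|\mathbf p_l|^2. \tag{16}$$

The sine of the angle is a metric on lines, so at most one of these sines is below $\omega/2$. After a sign change, therefore, $\mathbf p_l/|\mathbf p_l|$ is within $O(\nu)$ of a coordinate vector $e_{j(l)}$.

The bilinear map $\beta(x,y)=(x^TG_iy)_i$ satisfies $|\beta(x,y)|\le(1+\varepsilon)|x||y|$ and $|\beta(e_j,e_j)-\lambda_j|\le\varepsilon$. If $j(l)=j(l')$ with $l\ne l'$, then $\beta(\mathbf p_l,\mathbf p_{l'})=0$ would give $|\lambda_{j(l)}|=O(\nu)$. This is false for small $c_0$. So we may permute to get $j(l)=l$.

Now $d_l=\beta(\mathbf p_l,\mathbf p_l)=|\mathbf p_l|^2(\lambda_l+O(\nu))$. Hence $|\mathbf p_l|$, $|\mathbf q_l|$ and $P_{ll}$ are all $1+O(\nu)$, and $\langle d_l,\lambda_l\rangle>0$. The term $k=l$ of (16) and (5) then give

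$$|d_l-\lambda_l|\le2\varepsilon,\qquad|d_k\pm d_l|\ge\omega/2\quad(k\ne l). \tag{17}$$

*Step 2: the dual tuple.* Let $J_i=PD_iP^T$. We show that $J$ is close to $\Lambda$, without using any bound on $\|P\|$. Since $J_iG_j=PD_iD_jQ^T$, we have

$$J_iG_j=J_jG_i,\qquad\sum_jJ_jG_j=I.$$

Multiply the first identity on the right by $\Lambda_j$ and sum over $j$. Using the second identity, $\sum_j\Lambda_j^2=I$ and $\Lambda_i\Lambda_j=\Lambda_j\Lambda_i$, we find

$$J_i-\Lambda_i=\sum_jJ_jF_i\Lambda_j-J_i\sum_jF_j\Lambda_j-\Big(\sum_jJ_jF_j\Big)\Lambda_i .$$

The first term on the right equals $[J_1\cdots J_N](I_N\otimes F_i)[\Lambda_1\cdots\Lambda_N]^T$. By (2), each of the three terms, as a tuple indexed by $i$, has norm at most $\varepsilon\|J\|$. Thus $\|J\|\le1/(1-3\varepsilon)\le2$, and

$$\|G-J\|\le7\varepsilon. \tag{18}$$

*Step 3: bounding $P$ and $Q$.* For $u\in\mathbb R^N$ and $v\in\mathbb R^n$ define

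$$a(t)=P\cos(tD(u))v,\qquad b(t)=Q\sin(tD(u))v,\qquad\phi=|a|^2+|b|^2.$$

From $G_iP=QD_i$ and $J_iQ=PD_i$ we get $a'=-J(u)b$ and $b'=G(u)a$. Since $J(u)$ is symmetric,

$$|\phi'|=2\,|b^T(G-J)(u)\,a|\le\|(G-J)(u)\|\,\phi .$$

So $\phi(1)\ge e^{-\|(G-J)(u)\|}|Pv|^2$. Take $u=\sqrt s\,g$ with $s=16K/\omega^2$. Jensen's inequality, Lemma 1(a) and (18) yield

$$\mathbb E\phi(1)\ge e^{-O(K\nu)}|Pv|^2.$$

On the other hand, $\mathbb E\phi(1)$ is a quadratic form in $v$. With $w_{kl}^\pm=e^{-s|d_k\pm d_l|^2/2}$, its symmetric matrix has entries

$$\tfrac12\langle\mathbf p_k,\mathbf p_l\rangle(w^-_{kl}+w^+_{kl})+\tfrac12\langle\mathbf q_k,\mathbf q_l\rangle(w^-_{kl}-w^+_{kl}).$$

By (17) and Lemma 1(b), $\sum_{l\ne k}w^\pm_{kl}\le(2/e)^K<1$. The absolute row sums of this matrix are therefore $O(1)$, and $\mathbb E\phi(1)\lesssim|v|^2$. This bounds $\|P\|$. Exchanging $P$ with $Q$ and $G$ with $J$ bounds $\|Q\|$. We conclude that

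$$\|P\|+\|Q\|\lesssim e^{O(K\nu)}. \tag{19}$$

*Step 4: the off-diagonal part.* Put $R_i=Q^\circ(D_i-\Lambda_i)-F_iP$. For $k\ne l$, equation (15) becomes

$$\big((R_i)_{kl}\big)_i=P_{kl}\lambda_k-Q_{kl}\lambda_l=\tfrac12(P-Q)_{kl}\,\xi^+_{kl}-\tfrac12(P+Q)_{kl}\,\xi^-_{kl}.$$

By the orthogonality in (5),

$$(P-Q)^\circ=2\mathcal G_+\nabla_+^*R,\qquad(P+Q)^\circ=-2\mathcal G_-\nabla_-^*R.$$

Split $FP=F\,\mathrm{diag}(P)+FP^\circ$, and note that $\|D-\Lambda\|\le2\varepsilon$ by (17). Then (2) and (6) give

$$\|P^\circ\|_p+\|Q^\circ\|_p\lesssim\frac{K_p}{\omega}\Big(\|F\|_p+\varepsilon\|P^\circ\|_p+\varepsilon\|Q^\circ\|_p\Big). \tag{20}$$

Rescale $B$ once more so that $BA=\mathrm{diag}(P)^{-1}P^T$. Then $\|BA-I\|_p\le2\|P^\circ\|_p$. If $K_p\nu\le c_0$, the last two terms of (20) can be absorbed on the left, which proves (13).

In general put $x=K\nu$. For $p=\infty$, (19) and (20) give

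$$\|BA-I\|\le cxe^{cx}\le e^{2cx}-1.$$

If $cxe^{cx}\le1/2$, this implies $\kappa(BA)\le e^{O(x)}$. Otherwise $x\gtrsim1$, and the same bound follows from (19) and $\kappa(BA)\lesssim\|P\|\|Q\|$. $\square$

### 4.3. Effect of the Number and Size of the Matrices

When $N$ is bounded, the size $n$ affects our bounds only through $\omega$ and the noise norm. When $N$ is large, the factor $K$ stops growing at $\log_2n$.

As an illustration, suppose that the entries of the $E_i$ on and above the diagonal are independent centered Gaussians of variance $\sigma^2/N$. Then $\mathbb E\|E\|_2^2=\sigma^2n^2$, whereas

$$\mathbb E\|E\|^2\le\sum_i\mathbb E\|E_i\|^2\lesssim\sigma^2n.$$

A Frobenius hypothesis $\|E\|_2\lesssim\omega$ thus asks for $\sigma\lesssim\omega/n$. Theorem 1(b) allows $\sigma$ of order $\omega/\sqrt n$, up to powers of logarithms of $n$ and $1/\omega$.

## 5. EXTREMAL EXAMPLES

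We test the bounds on examples that can be solved exactly. They come from binary codes, through the Gilbert–Varshamov argument. The associated quotients of the Hamming cube were used for non-embeddability results by Khot and Naor [14].

**Theorem 3** *For $n,N\ge2$ there is $\omega_0(n,N)>0$ with the following property. For every $0<\omega\le\omega_0$ and $2\le p\le\infty$ there is a normalized tuple $\Lambda$ with this value of $\omega$ such that, with $A=I$:*

*(a) Some noise $E\ne0$ satisfies*

$$\|\Delta\|_p\gtrsim K_p\max\{\|E\|_p/\omega,\ \|\mathcal T\|_p/\omega^2\}.$$

*(b) If $p=\infty$, then for every $0<\varepsilon\le\omega$ there is noise with $\|E\|\le\varepsilon$ for which the $C_i$ are exactly jointly diagonalizable, and every exact diagonalizer satisfies*

$$\kappa(B)\ge e^{2c_2K\varepsilon/\omega},\qquad\|B-I\|\ge\tanh(c_2K\varepsilon/\omega).$$

*When $n=2^m$, $N\ge6m+1$ and $p\ge m$, these conclusions hold for all $0<\omega\le1/2$.*

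*Proof.* **The group.** If $N\ge7$, let $m=\lfloor\min\{p,(N-1)/6,\log_2n\}\rfloor$ and $d=6m$. Otherwise let $m=d=1$. In both cases $m\gtrsim K_p$.

Choose $s_1,\dots,s_d\in\mathbb F_2^m$ so that every non-trivial character $\psi$ equals $-1$ on a fraction $w_\psi\ge1/4$ of them. For $d=1$ take $s_1=1$. For $d=6m$, Hoeffding's inequality shows that a uniformly random choice fails with probability at most $2^me^{-d/8}<1$. In particular, the $s_i$ generate the group.

Let $h(x)$ be the least number of the $s_i$ whose sum is $x$. Let $a$ maximize $h$, and put $r=h(a)\geq1$. Then $r\ge m/8$. This is clear for $d=1$. For $d=6m$, the contrary would give

$$2^m\le\sum_{j\le r}\binom dj\le(ed/r)^r\le(48e)^{m/8}<2^m.$$

The function $f(x)=h(x)-h(x+a)$ satisfies

$$f(x)+f(x+a)=0,\qquad|f(x)+f(x+a+s_i)|\le2,\qquad f(a)=-f(0)=r. \tag{21}$$

**The matrices.** On real functions on $\mathbb F_2^m$, let $S_y$ be translation by $y$ and let $Z$ be multiplication by $f$. For $0<\eta\le1/\sqrt2$ put

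$$\Lambda_i=\frac{\eta}{\sqrt d}S_{a+s_i}\quad(i\le d),\qquad\Lambda_{d+1}=\sqrt{1-\eta^2}\,S_a,$$

and let any remaining $\Lambda_i$ vanish. Write all operators in the orthonormal basis of characters. Then the $\Lambda_i$ are diagonal and $|\lambda_k|=1$. The symmetric matrix $Z$ has zero diagonal, because $f$ has mean zero.

For two distinct characters with product $\psi$, we have $|\rho_{kl}|=1-2\eta^2w_\psi$. Hence $\omega^2\ge\eta^2/2$. Moreover, $\omega$ is continuous in $\eta$ and tends to $0$ with it. So every $\omega\in(0,1/2]$ occurs, with $\eta\le\sqrt2\,\omega$.

If $n>2^m$, append $n-2^m$ fixed unit vectors $\lambda_k$, no two collinear and none collinear with $e_{d+1}$, and extend $Z$ by zero. The original vectors tend to $\pm e_{d+1}$ as $\eta\to0$, so for small $\eta$ the extension leaves $\omega$ unchanged. This is the only place where $\omega_0<1/2$ may be needed.

**Proof of (a).** Take $E=LZ$. Then $\Delta=-Z$, so $\|\Delta\|_p\ge r\gtrsim K_p$. The operator $ZS_y+S_yZ$ is $S_y$ followed by multiplication by $f(x)+f(x+y)$. By (21), $\|E_i\|\le2\eta/\sqrt d$ for $i\le d$, and the other $E_i$ vanish. Therefore

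$$\|E\|\le2\eta\lesssim\omega,\qquad\|\mathcal T\|\le2\eta^2\lesssim\omega^2.$$

These matrices are supported on a block of size $2^m$ with $m\le p$. Their $p$-norms are thus at most twice their spectral norms, which proves (a).

**Proof of (b).** Put $t=\varepsilon/(4\omega)\le1/4$ and $C_i=e^{tZ}\Lambda_ie^{tZ}$. The operator $e^{tZ}S_ye^{tZ}$ is $S_y$ followed by multiplication by $e^{t(f(x)+f(x+y))}$. By (21),

$$\|E\|=\|C-\Lambda\|\le\eta(e^{2t}-1)\le4\omega t=\varepsilon .$$

By uniqueness, every exact diagonalizer has the form $B=\Pi D_0e^{-tZ}$, with $\Pi$ a permutation and $D_0$ diagonal. The point masses $\mathbf 1_0$ and $\mathbf 1_a$ are eigenvectors of $Z$ with eigenvalues $-r$ and $r$. In the character basis their coordinates agree in absolute value, so $|D_0\mathbf 1_0|=|D_0\mathbf 1_a|$. Hence

$$\kappa(B)\ge\frac{|B\mathbf 1_0|}{|B\mathbf 1_a|}=e^{2tr}\ge e^{m\varepsilon/(16\omega)}. \tag{22}$$

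Finally, $\|B-I\|\ge(\kappa(B)-1)/(\kappa(B)+1)$. $\square$

For a concrete case take $n=2^m$, $N=6m+1$ and $\omega=1/2$. The mixing matrix is the identity and $|\rho|=\sqrt3/2$. Yet by (22), noise of size at most $\varepsilon\le1/2$ produces an exactly diagonalizable set all of whose diagonalizers have $\kappa(B)\ge n^{\varepsilon/6}$. Every method that is exact on jointly diagonalizable data must return such a matrix. For small $\varepsilon$, Theorem 2 gives the matching upper bound $n^{O(\varepsilon)}$ after scaling.

## 6. CONCLUSIONS

In the spectral norm, the difficulty of NOJD depends on a third quantity besides the modulus of uniqueness and the conditioning of $A$, namely $K=\min\{N,\log_2n\}$. The first-order sensitivity is $O(K/\omega)$. For misfit $\varepsilon\le c_0\omega$, the suitably scaled matrix $BA$ has condition number $e^{O(K\varepsilon/\omega)}$. Both orders are attained in the range of Theorem 3.

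For the particular equation (3), our noise radius is smaller than $\omega/K$ by a factor of order $\sqrt K\ln^2(4K/\omega)$. We have not determined whether this factor can be removed.
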